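\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\DeclareMathOperator{\Var}{Var}

\title{The Conditional Quantile Comparator:\\ A Short Proof of its Finite Sample Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional quantile comparator (CQC) matches an untreated response to the treated response of the same conditional rank. Givens, Reeve, Liu and Reluga estimate it by projecting a doubly robust contrast of distribution functions onto the monotone sequences and locating the zero. Their main theorem bounds the error of this estimator in finite samples. We give a short proof whose only outside inputs are the inequalities of Bernstein and Hoeffding. One observation about the ends of a constant block replaces the analysis of projection and inversion. An interpolation between fixed thresholds controls the contrast at the data-dependent evaluation points, a step which the original proof leaves unjustified. We keep the estimator, the pointwise nuisance assumptions and the final inequality. The printed error term for the contrast needs correcting, and we show that the theorem is false without a correction.
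\end{abstract}

\section{Introduction}
A treatment may change the shape of a response distribution as well as its mean, and it may do so differently for different individuals. Quantile based estimands describe such effects, but estimating them involves nuisance functions which can be much rougher than the effect itself. One therefore wants doubly robust guarantees, in which the leading nuisance errors enter through their product. Kennedy \cite{Kennedy} gave such guarantees for the conditional average treatment effect, and Kallus and Oprescu \cite{KO} gave them for conditional quantile treatment effects.

Givens, Reeve, Liu and Reluga \cite{GRLR} introduced the conditional quantile comparator (CQC), and their main result, Theorem~2, is a doubly robust bound for it. Their argument passes through nine intermediate results. They compare an estimated contrast of distribution functions with an oracle at a fixed threshold, and they bound its jumps. They show that isotonic projection does not enlarge the jumps by following an infinite averaging algorithm of Yang and Barber \cite{YB} to its limit. They then apply the contraction theorem of \cite{YB}, pass to a supremum bound and invert it. In passing to the supremum they use the fixed-threshold bound at the observed responses. This needs an argument, because the contrast is fitted to those same responses. Their later paper \cite{GLRR} studies a different, gradient based estimator, and we know of no other proof of the theorem.

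Our proof uses one probabilistic proposition and one deterministic lemma, and several of its ingredients are known. The pseudo-outcome and the Cauchy--Schwarz bound on its bias come from \cite{Kennedy,GRLR}, and the formula for the jumps comes from \cite{GRLR}. A fixed grid of quantiles is the usual device for proving the Glivenko--Cantelli theorem. The block inequality behind our lemma is a classical optimality condition for isotonic regression \cite{BBBB}; see also \cite[Section~5.5]{GJNN}. That projection does not increase the maximal error is also well known \cite{YB,WLC}, and we recover it in one line. Our contributions are the following:
\begin{itemize}
\item We treat projection and inversion together in a lemma of a few lines, valid for any breaking of ties.
\item We bound the contrast at all thresholds at once, directly from the pointwise assumptions and with no separate oracle comparison.
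\item We deduce the bound of \cite{GRLR}, and find that its weight decay assumption can be dropped at the cost of a factor of two.
\end{itemize}

\section{Set-up}
We work in the setting of \cite{GRLR}. The data $Z_1,\dots,Z_{2n}$ are IID copies of $Z=(Y,X,A)$, with response $Y\in\Y\subseteq\R$, covariates $X$ and treatment $A\in\{0,1\}$. The propensity score and the conditional cumulative distribution functions (CCDFs) are
\[
\pi(x')=\prob(A=1\mid X=x'),\qquad F_a(t|x')=\prob(Y\le t\mid X=x',A=a).
\]
Each $F_a(\cdot|x')$ has a density $f_a(\cdot|x')$. A covariate value $x$ and an untreated response $y\in\Y$ are fixed throughout.

\begin{defn}[Contrast and comparator]
Let $h_t(x')=F_1(t|x')-F_0(y|x')$. The \emph{CCDF contrasting function} is the continuous non-decreasing function $h^*(t)=h_t(x)$. The \emph{CQC} $g^*=g^*(y|x)$ is the solution of $h^*(g^*)=0$.
\end{defn}

We split the indices into $\I=\{1,\dots,n\}$ and $\J=\{n+1,\dots,2n\}$, and let $\F$ be the $\sigma$-field generated by $(Z_i)_{i\in\I}$ and $(X_j)_{j\in\J}$. Sums over $j$ run over $\J$, and $\|\cdot\|$ is the Euclidean norm.

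\section{Estimation procedure}
The estimator is that of Algorithms~1 and~2 in \cite{GRLR}, with linear smoothers. We recall each stage and state its accuracy. The proofs are in Appendix~\ref{app:theory}.

\subsection{Estimating the contrast $h^*$}
The first half of the sample supplies an estimate $\hat\pi$ of $\pi$ and the estimates
\[
\hat F_a(t|x')=\sum_{i\in\I}w_{F_a;i}(x')\one\{Y_i\le t\}.
\]
Here the weights are computed from $(X_i,A_i)_{i\in\I}$, are non-negative, sum to at most one, and vanish unless $A_i=a$. The estimated pseudo-outcome is
\begin{align}
\hat\varphi_t(Z)={}&\frac{A}{\hat\pi(X)}\bigl(\one\{Y\le t\}-\hat F_1(t|X)\bigr)+\hat F_1(t|X)\nonumber\\
&-\frac{1-A}{1-\hat\pi(X)}\bigl(\one\{Y\le y\}-\hat F_0(y|X)\bigr)-\hat F_0(y|X),\label{eq:pseudo}
\end{align}
and $\varphi_t$ is the same expression with the true $\pi,F_0,F_1$. Given non-negative weights $w=(w_j)_{j\in\J}$ which sum to one and depend only on $x$ and $(X_j)_{j\in\J}$, set
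\[
\hat h(t)=\sum_j w_j\hat\varphi_t(Z_j).
\]
This is a right-continuous step function which jumps only at treated responses. It need not be monotone.

\subsection{Finite sample bound of the contrast estimator}
For $k=1,2$ write $\|\phi\|_{w^k}^2=\sum_jw_j^k\,\E[\phi(Z_j)^2|\F]\big/\sum_jw_j^k$, and abbreviate $\|\cdot\|_{w^1}$ to $\|\cdot\|_w$.

\begin{assumption}\label{ass:h}
For each $t\in\Y$, $a\in\{0,1\}$ and $\delta>0$:
\begin{enumerate}
\item[(a)] $\pi$ and $\hat\pi$ take values in $[\xi,1-\xi]$, where $\xi\in(0,1/2]$.
\item[(b)] With probability at least $1-\delta$, $\|\hat\varphi_t-\varphi_t\|_{w^2}\le\eps_{\hat\varphi}(n,\delta)$.
\item[(c)] With probability at least $1-\delta$, $\|\hat\pi-\pi\|_w\le\eps_\alpha(n,\delta)$ and $\|\hat F_a(t|\cdot)-F_a(t|\cdot)\|_w\le\eps_\beta(n,\delta)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:g}
For some $s,\eta>0$ and each $\delta\in(0,e^{-1})$:
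\begin{enumerate}
\item[(a)] $f_1(t|x)\ge\eta$ whenever $|t-g^*|<s$.
\item[(b)] With probability at least $1-\delta$, $\max_{i\in\I}w_{F_1;i}(X)\le\eps_w(n,\delta)$, where $X$ is independent of $(Z_i)_{i\in\I}$.
\end{enumerate}
\end{assumption}

The exceptional events in Assumption~\ref{ass:h} may depend on $t$. Givens et al.\ also assume that $h_t$ is H\"older and that $\eps_w$ bounds the other two sets of weights. We need neither assumption.

The bias and noise level of the oracle smoother $\sum_jw_j\varphi_t(Z_j)$ are
\[
B=\sup_{t\in\Y}\Bigl|\sum_jw_jh_t(X_j)-h^*(t)\Bigr|,\qquad \sigma=\sup_{t\in\Y}\|\varphi_t-h_t\|_{w^2}.
\]
The error term for the contrast, which as in \cite{GRLR} depends on $(X_j)_{j\in\J}$, is
\begin{align}
\eps_h(n,\delta)={}&B+\frac2\xi\,\eps_\alpha(n,\delta/4)\,\eps_\beta(n,\delta/4)\nonumber\\
&+\sqrt{2\log(8/\delta)}\,\|w\|\bigl(\sigma+\eps_{\hat\varphi}(n,\delta/4)\bigr)+\frac{2\|w\|_\infty\log(8/\delta)}{3\xi}.\label{eq:epsh}
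\end{align}
When no arguments are shown, $\eps_h$ and $\eps_w$ are evaluated at $(n,\delta/(2n))$.

\begin{prop}\label{prop:h}
There is an absolute constant $n_0$ with the following property. Let Assumptions~\ref{ass:h} and~\ref{ass:g}(b) hold, let $n\ge n_0$ and let $\delta\in(0,e^{-1})$. Write $E=\sup_t|\hat h(t)-h^*(t)|$ for the uniform error and $\Delta=\sup_t\{\hat h(t)-\hat h(t-)\}$ for the largest upward jump. Then, with probability at least $1-\delta$,
\[
E<2\eps_h\qquad\text{and}\qquad E+\frac\Delta2\le2\eps_h+\frac{\eps_w\sqrt{\eps_h}}{2\xi}.
\]
\end{prop}

\subsection{Estimating the comparator $g^*$}
Let $t_1<\dots<t_p$ be the treated responses in the whole sample, which are almost surely distinct, and put $\alpha_l=\hat h(t_l)$. Let $\tilde\alpha$ be the \emph{isotonic projection} of $\alpha$, that is, the non-decreasing vector closest to $\alpha$ in Euclidean norm. The estimate is $\hat g=\hat g(y|x)=t_{l^*}$, where $l^*$ is any minimiser of $|\tilde\alpha_l|$.

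\subsection{Finite sample bound of the comparator estimator}
\begin{theorem}[{\cite[Theorem~2]{GRLR}}, with $\eps_h$ as in \eqref{eq:epsh}]\label{thm:g}
Let Assumptions~\ref{ass:h} and~\ref{ass:g} hold and let $\delta\in(0,e^{-1})$. For sufficiently large $n$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\hat g(y|x)-g^*(y|x)|\le2\Bigl(\eta^{-1}\eps_h\bigl(n,\delta/(2n)\bigr)+\xi^{-1}\eps_w\bigl(n,\delta/(2n)\bigr)\Bigr).
\end{equation}
\end{theorem}

As in the proof in \cite{GRLR}, ``sufficiently large'' includes the requirement that the error term has become small. Precisely, for $n\ge n_0$ there is an event of probability at least $1-\delta$ on which \eqref{eq:main} holds whenever $\eps_h\le\min\{\eta s/6,\eta^2\}$.

\begin{remark}[Comparison with the printed statement]\label{rem:printed}
Inequality \eqref{eq:main} is the one printed in \cite{GRLR}. Its ingredients differ from the printed ones in four places.
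\begin{enumerate}
\item[(i)] The square-root term of $\eps_h$ is printed as $\sqrt{2\log(8/\delta)/n}\,(\|w\|\sigma+\eps_{\hat\varphi})$. This stems from using Bernstein's inequality with an extra factor $1/n$, and it makes the theorem false (Appendix~\ref{app:example}).
\item[(ii)] The factor $2/\xi$ appears at the end of their proof of Proposition~1, but is missing from its statement.
\item[(iii)] The printed oracle terms depend on a threshold which the theorem does not specify. Their proof uses one value of $\eps_h$ for all thresholds, so we take suprema.
\item[(iv)] Assumption~\ref{ass:g}(a) is printed with $F_1$ in place of $f_1$. Their notation table calls it a density bound, and their proof uses it as one.
\end{enumerate}
\end{remark}

\section{Limitations}
The constant $n_0$ is very large. It is needed only to obtain the leading constant $2$, and Remark~\ref{rem:variants} gives the constant $6$ for every $n\ge12$. Like the original theorem, the bound concerns one pair $(y,x)$. Its bias term reflects the smoothness of the contrast, which can be rougher than the CQC.

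\section{Conclusion}
The error of the CQC estimator is governed by the uniform error of the fitted contrast plus half of its largest upward jump. This reduction needs only the definition of isotonic projection. Because the fitted CCDF is monotone, both quantities can be bounded using nuisance guarantees at fixed thresholds alone.

\appendix
\section{Additional details}\label{app:example}
This example justifies Remark~\ref{rem:printed}(i) and is not used in the proofs. Let $X,A,Y$ be independent, with $A$ a fair coin and $Y$ uniform on $[0,1]$. Take $y=1/2$, so that $g^*=1/2$ and $\eta=1$. Use $\hat\pi=1/2$ and $w_j=1/n$, and let $\hat F_a$ be the empirical distribution function of arm $a$ in the first half of the sample.

Fix $\delta<e^{-1}$. Then $B=\eps_\alpha=0$, and Hoeffding's inequality permits $\eps_{\hat\varphi}=O(\sqrt{\log n/n})$ and $\eps_w=O(1/n)$ at the required confidence levels. The printed bound therefore asserts that $|\hat g-1/2|=O(\log n/n)$.

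With probability at least $1/2$, at most half of the units in $\J$ are treated. In that case $\hat h$ is non-decreasing, so projection does nothing. It rises from about $-1/2$ to about $1/2$ in jumps of size $O_P(1/n)$, so $\hat h(\hat g)=O_P(1/n)$. If the printed bound also holds, only $O_P(\log n)$ responses lie between $\hat g$ and $1/2$, and hence $\hat h(1/2)=O_P(\log n/n)$.

However, $\hat h(1/2)$ is an average of $n$ independent fair signs plus $O_P(1/n)$, so $\sqrt n\,\hat h(1/2)$ converges in law to $N(0,1)$. The printed bound thus fails with probability at least $1/2-o(1)$, which eventually exceeds $\delta$.

\section{Additional theory}\label{app:theory}
We use two standard bounds for $T=\sum_j(U_j-\E U_j)$, where the $U_j$ are independent and $L>0$ \cite[Theorems~2.10 and~2.8]{BLM}.
\begin{itemize}
\item \emph{Bernstein.} If $|U_j-\E U_j|\le c$ and $\sum_j\Var U_j\le V$, then $\prob(|T|>\sqrt{2VL}+cL/3)\le2e^{-L}$.
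\item \emph{Hoeffding.} If each $U_j$ lies in an interval of length $c_j$, then $\prob\bigl(T>(L\sum_jc_j^2/2)^{1/2}\bigr)\le e^{-L}$.
\end{itemize}

\subsection{Proof of $\hat h$ accuracy}
Put $L=\log(16n/\delta)$ and $\delta'=\delta/(8n)=2e^{-L}$. Then $\eps_h=B+2P+S+\tfrac23L\omega$, where
\[
P=\frac{\eps_\alpha(n,\delta')\eps_\beta(n,\delta')}{\xi},\qquad
S=\sqrt{2L}\,\|w\|\bigl(\sigma+\eps_{\hat\varphi}(n,\delta')\bigr),\qquad
\omega=\frac{\|w\|_\infty}{\xi}\ge\frac2n .
\]
Write $d_t=\hat F_1(t|\cdot)-F_1(t|\cdot)$ and $d^0=\hat F_0(y|\cdot)-F_0(y|\cdot)$. Taking expectations in \eqref{eq:pseudo} gives
\begin{equation}\label{eq:dr}
\E[\hat\varphi_t(Z_j)|\F]=\Bigl\{h_t+(\hat\pi-\pi)\Bigl(\frac{d_t}{\hat\pi}+\frac{d^0}{1-\hat\pi}\Bigr)\Bigr\}(X_j).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:h}]
\emph{Step 1: a fixed grid.}
Let $G$ be the average of $F_1(\cdot|x)$ and the distribution function of $Y$. Cut $[-\infty,\infty]$ into $m=\lceil n/2\rceil$ intervals, called cells, of equal $G$-mass. Across any cell $h^*$ rises by at most $4/n\le2\omega$, and $Y$ falls in the cell with probability at most $4/n$.

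Let $K=\lfloor2L/3\rfloor-2$. A given cell contains $K$ or more of the responses $(Y_j)_{j\in\J}$ with probability at most $\binom nK(4/n)^K\le4^K/K!$. This is at most $2e^{-L}$ once $L$ exceeds an absolute constant. Since $L\ge\log n$, we can choose $n_0\ge12$ to ensure this.

Apply Assumption~\ref{ass:h} at level $\delta'$ to $\hat\pi-\pi$ and $d^0$, and to $d_u$ and $\hat\varphi_u-\varphi_u$ at each of the $m+1$ deterministic endpoints $u$.\footnote{If $u\notin\Y$, choose $u_k\in\Y$ with $G(u_k)\to G(u)$. This is possible because $G$ is continuous and gives $\Y$ full mass. Almost surely the quantities in Assumption~\ref{ass:h} and in the definitions of $B$ and $\sigma$ converge along $u_k$ to their values at $u$. Hence $B$ and $\sigma$ also cover $u$, and Fatou's lemma extends Assumption~\ref{ass:h} to $u$.}
Outside an event of probability $(3m+4)\delta'$, all these bounds hold and each cell contains at most $2L/3-3$ of the $Y_j$. The nuisance bounds are $\F$-measurable events, so they remain available when we condition on $\F$.

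\medskip
\emph{Step 2: the uniform error.}
Let $t\in[u,v)$, where $[u,v]$ is a cell. As $\hat F_1$ is monotone, for each $j$ there is a smallest $\lambda_j\in[0,1]$ with
\[
\hat F_1(t|X_j)=\lambda_j\hat F_1(u|X_j)+(1-\lambda_j)\hat F_1(v|X_j).
\]
Set $\psi_j=\lambda_j\hat\varphi_u(Z_j)+(1-\lambda_j)\hat\varphi_v(Z_j)$ and $\Psi=\sum_jw_j\psi_j$. By \eqref{eq:pseudo}, $\psi_j$ equals $\hat\varphi_t(Z_j)$ unless $Y_j$ lies in the cell, and then they differ by at most $1/\xi$. Thus
\begin{equation}\label{eq:a}
|\hat h(t)-\Psi|\le(\tfrac23L-3)\,\omega .
\end{equation}
Since $h_u\le h_v$, the first term of \eqref{eq:dr} contributes to $\E[\Psi|\F]$ an amount between $h^*(u)-B$ and $h^*(v)+B$. By Cauchy--Schwarz, the second term contributes at most $\xi^{-1}\|\hat\pi-\pi\|_w(\|d_u\|_w+\|d_v\|_w+\|d^0\|_w)$ in absolute value. Thus
\begin{equation}\label{eq:b}
|\E[\Psi|\F]-h^*(t)|\le B+2\omega+3P .
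\end{equation}
Given $\F$, the $\psi_j$ are independent, and each lies within $1/\xi$ of the constant $\hat F_1(t|X_j)-\hat F_0(y|X_j)$. By convexity of the variance,
\[
\Var(\Psi|\F)\le\|w\|^2\bigl(\|\hat\varphi_u-h_u\|_{w^2}^2+\|\hat\varphi_v-h_v\|_{w^2}^2\bigr)\le S^2/L .
\]
Bernstein's inequality with $c=2\omega$ gives, except with conditional probability $\delta'$,
\begin{equation}\label{eq:c}
|\Psi-\E[\Psi|\F]|\le\sqrt2\,S+\tfrac23L\omega .
\end{equation}
The triple $(u,v,\lambda)$ is determined by $\F$, and it changes only when $t$ reaches an endpoint or some $Y_i$ with $i\in\I$. So \eqref{eq:c} holds for every $t$ outside an event of probability $(m+n)\delta'$. Adding \eqref{eq:a}--\eqref{eq:c} yields
\begin{equation}\label{eq:E}
E\le2\eps_h-(B+P+\omega).
\end{equation}

\medskip
\emph{Step 3: the jumps.}
The jump of $\hat h$ at $Y_j$, $j\in\J$, is at most $\omega$. Its jump at $Y_i$, $i\in\I$, is
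\[
D_i=\sum_jw_j\Bigl(1-\frac{A_j}{\hat\pi(X_j)}\Bigr)w_{F_1;i}(X_j).
\]
Take the cell with $Y_i\in(u,v]$. Then
\[
0\le w_{F_1;i}\le\hat F_1(v|\cdot)-\hat F_1(u|\cdot)\le h_v-h_u+|d_u|+|d_v|.
\]
As $1-\pi/\hat\pi\le\min\{1,|\hat\pi-\pi|/\xi\}$, Cauchy--Schwarz gives $\E[D_i|\F]\le(2B+2\omega)+2P$.

By Assumption~\ref{ass:g}(b) at each $X_j$, all the $w_{F_1;i}(X_j)$ are at most $\eps_w$ outside an $\F$-measurable event of probability $\delta/2$. Hoeffding's inequality then gives $D_i-\E[D_i|\F]\le\xi^{-1}\eps_w\|w\|\sqrt{L/2}$ for all $i$, outside a further event of probability $n\delta'/2$. Since $\|w\|^2L/2\le\|w\|_\infty L/2\le\eps_h$,
\begin{equation}\label{eq:Delta}
\Delta\le2(B+P+\omega)+\xi^{-1}\eps_w\sqrt{\eps_h}.
\end{equation}
Both claims follow from \eqref{eq:E} and \eqref{eq:Delta}. The excluded events have total probability at most $(4m+3n/2+4)\delta'+\delta/2\le4n\delta'+\delta/2=\delta$.
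\end{proof}

\subsection{Proof of $\hat g$ accuracy}
\begin{lemma}[Projection and inversion]\label{lem:iso}
Let $\alpha,\beta\in\R^p$, with $\beta$ non-decreasing. Suppose that $\|\alpha-\beta\|_\infty\le E$, that $\beta_1<-E$ and $\beta_p>E$, and that $\alpha_{l+1}-\alpha_l\le\Delta$ for all $l$. If $\tilde\alpha$ is the isotonic projection of $\alpha$ and $l^*$ minimises $|\tilde\alpha_l|$, then $|\beta_{l^*}|\le E+\Delta/2$.
\end{lemma}
\begin{proof}
Let $\{k,\dots,k'\}$ be a maximal block on which $\tilde\alpha$ is constant. Slightly lowering $\tilde\alpha_k$, or slightly raising $\tilde\alpha_{k'}$, preserves monotonicity and so cannot bring $\tilde\alpha$ closer to $\alpha$. Hence
\begin{equation}\label{eq:block}
\alpha_{k'}\le\tilde\alpha_l\le\alpha_k\qquad\text{for }k\le l\le k'.
\end{equation}
As $\alpha_{k'}\ge\beta_l-E$ and $\alpha_k\le\beta_l+E$, we get $\|\tilde\alpha-\beta\|_\infty\le E$. In particular $\tilde\alpha_1<0<\tilde\alpha_p$, so $\tilde\alpha_l<0\le\tilde\alpha_{l+1}$ for some $l$. Here $l$ ends a block and $l+1$ begins one, so \eqref{eq:block} gives $\tilde\alpha_{l+1}-\tilde\alpha_l\le\alpha_{l+1}-\alpha_l\le\Delta$. Therefore $|\tilde\alpha_{l^*}|\le\Delta/2$, and the claim follows.
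\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:g}]
Work on the event of Proposition~\ref{prop:h} and suppose that $\eps_h\le\min\{\eta s/6,\eta^2\}$, so that $3E<\eta s$. By Assumption~\ref{ass:g}(a) and monotonicity,
\begin{equation}\label{eq:growth}
|h^*(t)|\ge\eta\min\{|t-g^*|,s\}\qquad\text{for all }t.
\end{equation}
On an interval where $\hat h$ is constant, $h^*$ varies by at most $2E$. By \eqref{eq:growth} the whole line is not such an interval, so $p\ge1$. Both $(-\infty,t_1)$ and $[t_p,\infty)$ are such intervals, so $h^*(t_1)\le-\eta s+2E<-E$ and likewise $h^*(t_p)>E$.

Lemma~\ref{lem:iso} with $\beta_l=h^*(t_l)$ now gives $|h^*(\hat g)|\le E+\Delta/2$. Continuity of $h^*$ forces $\Delta\le2E$, so this is less than $\eta s$. By \eqref{eq:growth} and Proposition~\ref{prop:h},
\begin{equation}\label{eq:final}
|\hat g-g^*|\le\frac{E+\Delta/2}{\eta}\le\frac{2\eps_h}{\eta}+\frac{\eps_w\sqrt{\eps_h}}{2\xi\eta}.
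\end{equation}
Since $\sqrt{\eps_h}\le\eta$, this implies \eqref{eq:main}.
\end{proof}

\begin{remark}[Variants]\label{rem:variants}
The same proof gives three further statements.
\begin{enumerate}
\item[(i)] As $\eps_h\le\eta s\le1$, \eqref{eq:final} also implies the bound $2\eta^{-1}(\eps_h+\xi^{-1}\eps_w)$. This is the form to which the inversion step of \cite{GRLR} leads.
\item[(ii)] Using $\Delta\le2E$ in place of Step~3 gives $|\hat g-g^*|\le4\eta^{-1}\eps_h$, without Assumption~\ref{ass:g}(b).
\item[(iii)] For every $n\ge12$ one may take $K=\lceil L\rceil+11$ in Step~1, because $4^K/K!\le e^{4e-K}\le e^{-L}$. As $L\ge6$, this adds at most $(L/3+14)\omega\le4\eps_h$ to \eqref{eq:a}. The conclusion becomes $|\hat g-g^*|\le6\eta^{-1}\eps_h+2\xi^{-1}\eps_w$ whenever $\eps_h\le\min\{\eta s/18,\eta^2\}$.
\end{enumerate}
\end{remark}

\end{document}
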